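\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\indep}{\mathop{\perp\!\!\!\!\perp}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\tr{{\rm tr}}
\def\d{{\rm d}}
\allowdisplaybreaks

\title{\large\bf Uniformly Unbiased Doubly Robust Criterion for Causal Inference:\\
Exact Order of the Smallest Bias under Linear Working Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An AIC-type criterion has to estimate the risk per observation with bias ${\rm o}(1/N)$. We ask when a doubly robust criterion can do this for the true causal Kullback-Leibler risk, uniformly over the distribution of the confounders. We assume bounded outcomes and propensity scores bounded away from zero. The working models for the outcome regression and the inverse probability weight are linear in $k$ regressors within each of $J$ strata, and only one needs to be correct. Among estimators of a counterfactual mean with polynomially bounded second moment, the smallest worst-case bias is shown to have order $b_N/N$, where
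\[
b_N=\min\{N,\ Jk,\ Jk^2/\log N\}.
\]
The upper bound holds for arbitrary regressors. The lower bound holds for an intercept and $k-1\ge2$ bounded covariates, even if both working models are correct. For $k\le N^{1/1000}$, the same estimator attains the minimax root mean squared error, of order $N^{-1/2}+b_N/N$. For fixed-dimensional exponential-family structural models with a strongly convex risk and an interior optimum, we obtain a uniformly asymptotically unbiased doubly robust criterion whenever $Jk^2={\rm o}(\log N)$. For consistent estimators and criteria with polynomially bounded second moment, this condition is necessary already in a Bernoulli model. The main tool is an extrapolation of least squares leverage from sample size $N$ to a size of order $N(\log N)/k$, valid for every design distribution.

\medskip\noindent
Keywords: Bias correction; Double robustness; Information criterion; Leverage; Minimax lower bound; Propensity score analysis
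\end{abstract}

\section{Introduction}
\label{sec1}
Suppose that each of $N$ subjects receives one of several treatments, that we record only the outcome under that treatment, and that an observed variable $\bm z$ accounts for the confounding. A marginal structural model describes the outcome that would be seen under each treatment, and an information criterion compares such models through their Kullback-Leibler risk. On the scale of AIC (Akaike 1973), the risk is multiplied by $2N$ and one parameter costs a constant. Asymptotic unbiasedness on this scale means a bias of ${\rm o}(1/N)$ for the risk per observation. This is a much stronger demand than the ${\rm o}(N^{-1/2})$ needed for confidence intervals.

For instance, fit a Bernoulli distribution with log odds $\theta$ to a binary potential outcome $y^{(1)}$. The risk is $\log(1+e^\theta)-\theta\psi$, where $\psi=\E(y^{(1)})$ is a counterfactual mean. Apart from the familiar optimism caused by fitting $\theta$, the criterion inherits the bias in the estimation of $\psi$. Fitting a working model for the confounding typically leaves a bias of order $1/N$ per nuisance parameter, which is as large as the penalty itself.

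Platt et al.\ (2013) proposed a weighted likelihood criterion for marginal structural models, and Baba, Kanemori and Ninomiya (2017) derived the proper penalty for linear models. Baba and Ninomiya (2021) treated general models and posed the problem of making the criterion itself doubly robust. Their solution leaves two questions. First, their risk is defined through the limit of the fitted weights, so it is not the causal risk when the propensity model is wrong. They remark that their derivation gives no usable criterion for the true weights. Second, their bias evaluation concerns a weak limit under one fixed distribution. It does not tell us whether the actual bias is small uniformly in the unknown distribution, or how large the working models may be.

We answer both questions for linear working models, assuming bounded outcomes and overlap but nothing about the distribution of $\bm z$. Let the working models have $k$ regressors in each of $J$ strata. Thus $J=1$ is ordinary regression adjustment, and $k=1$ includes pure stratification. Put
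\begin{align}
b_N=\min\{N,\ Jk,\ Jk^2/\log N\},\qquad \gamma=1/1000.
\label{bN}
\end{align}
We construct a doubly robust estimator of $\psi$ with bias ${\rm O}(b_N/N)$. If $k\le N^\gamma$, its mean squared error is ${\rm O}(1/N+b_N^2/N^2)$ (Theorem \ref{th1}). If $Jk\le N^\gamma$, it gives a criterion for the true risk of a regular exponential-family model, with bias ${\rm O}(b_N)$ and the usual variance ${\rm O}(N)$ (Theorem \ref{th2}). When the regressors are an intercept and $k-1\ge2$ bounded covariates, these orders of bias cannot be improved, even if the variance may be any fixed power of $N$ (Theorem \ref{th3}). For ordinary regression adjustment, the boundary for uniform unbiasedness is therefore $k={\rm o}(\sqrt{\log N})$.

The closest earlier result is that of Zeng, Balakrishnan, Han and Kennedy (2024) on pure stratification. They proved a mean squared error of order at most $1/N+J^2/N^2$ for standard estimators and a lower bound of order $1/N+J^2/(N\log N)^2$, and asked whether the logarithm can be gained. The case $k=1$ of Theorem \ref{th1} gains it. Formula \eqref{bN} further shows that a gain survives for continuous regressors, shrinks like $1/k$, and disappears at $k\asymp\log N$. Higher-order corrections for regression adjustment (Liu et al.\ 2017; Newey and Robins 2018; Lei and Ding 2021) can handle many more regressors, but they assume conditions on the Gram matrix or the leverages. Our lower bound quantifies what is lost without such conditions.

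Several ingredients are borrowed. The double robustness of least squares under a linear weight model is known from Robins et al.\ (2007) and Kline (2011); see also Han and Ding (2026). We use the predictor of Forster and Warmuth (2002), which Yang, Kuchibhotla and Tchetgen Tchetgen (2023) brought to counterfactual regression. Combining subsample estimators is the generalized jackknife (Schucany, Gray and Owen 1971). Extrapolation by a logarithmic factor comes from the unseen species problem (Good and Toulmin 1956; Orlitsky, Suresh and Wu 2016; Wu and Yang 2019), where everything depends on cell counts. The new step is to extrapolate a matrix-valued problem with an arbitrary design, with the sharp dependence on its dimension.

Section \ref{sec2} fixes the setting. Section \ref{sec3} develops the extrapolation, Section \ref{sec4} applies it to a counterfactual mean, and Section \ref{sec5} derives the criterion. Section \ref{sec6} proves the lower bounds. Section \ref{sec7} gives two extensions, and Section \ref{sec8} concludes. Each result is stated at the end of its proof.

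\section{Preparation}
\label{sec2}
\subsection{Model and assumption}
\label{sec2_1}
For $h\in\{1,\ldots,H\}$, let $t^{(h)}\in\{0,1\}$ be the assignment variables, which sum to one, and let $y^{(h)}$ be the potential outcomes. We observe $N$ independent copies of $(\bm z,t^{(1)},\ldots,t^{(H)},\sum_ht^{(h)}y^{(h)})$. As in Baba and Ninomiya (2021), known constants $d^{(h)}\in[0,1]$ specify the target population through $D=\sum_hd^{(h)}t^{(h)}$. For example, $D=1$ gives the whole population and $D=t^{(1)}$ the treated. For a known constant $W\ge1$, we assume
\begin{align}
y^{(h)}\indep(t^{(1)},\ldots,t^{(H)})\mid\bm z,\qquad e^{(h)}(\bm z)\equiv\P(t^{(h)}=1\mid\bm z)\ge1/W.
\label{ign}
\end{align}
The true weight is $w^{(h)}(\bm z)=\E(D\mid\bm z)/e^{(h)}(\bm z)\in[0,W]$.

The range of $\bm z$ is divided into $J$ known strata, and $\bm\phi(\bm z)\in\mathbb R^k$ is a known measurable vector of regressors. Let $V$ be the space of functions that equal $\bm\beta_j'\bm\phi(\bm z)$ on the $j$-th stratum for some $\bm\beta_1,\ldots,\bm\beta_J$. If the two working models use different regressors, $\bm\phi$ lists all of them.

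Fix a treatment $h$ and drop its superscript. Let $Y\in[-1,1]$ be a known function of $(y^{(h)},\bm z)$, and put $g(\bm z)=\E(Y\mid\bm z)$. Write $Q(u)=\E\{t\,u(\bm z)\}$, and let $Q_j$ be the restriction of the measure $Q$ to the $j$-th stratum. The counterfactual mean is
\begin{align*}
\psi=\E(DY)=Q(wg).
\end{align*}
We denote by $\mathcal P$ the class of all distributions satisfying \eqref{ign} and
\begin{align}
w\in V\quad\text{or}\quad g\in V.
\label{union}
\end{align}
No moment, rank or leverage condition is imposed on $\bm\phi(\bm z)$.

Throughout, $J$ and $k$ may depend on $N$, and $N$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line, and depend only on $W$ unless stated otherwise. Statistics may use auxiliary randomization. Averaging over it preserves the bias and does not increase the variance.

\subsection{Risk function}
\label{sec2_2}
Let the explanatory variable $\bm x^{(h)}$ be a function of $\bm z$. We consider candidate models whose density with respect to a fixed measure satisfies
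\begin{align*}
\log f(y^{(h)}\mid\bm x^{(h)};\bm\theta)=\bm\theta'\bm s^{(h)}(y^{(h)},\bm x^{(h)})-a^{(h)}(\bm x^{(h)};\bm\theta),\qquad\bm\theta\in\Theta.
\end{align*}
Here $\Theta\subset\mathbb R^p$ is a fixed compact convex set, the components of $\bm s^{(h)}$ lie in $[-1,1]$ almost surely, and $a^{(h)}$ and its $\bm\theta$-derivatives up to order three are bounded by a constant $C_0$. Logistic marginal structural models with bounded explanatory variables are of this form after rescaling. The model may be misspecified. Its risk is
\begin{align*}
R(\bm\theta)=-\sum_{h=1}^H\E\{D\log f(y^{(h)}\mid\bm x^{(h)};\bm\theta)\}.
\end{align*}
A criterion for an estimator $\hat{\bm\theta}$ should estimate $2N\E\{R(\hat{\bm\theta})\}$. This is the risk of Baba and Ninomiya (2021) with the true weights in place of the limiting fitted weights.

Let $\mathcal P_f$ be the class of distributions satisfying \eqref{ign} and the following two conditions. First, \eqref{union} holds for every $h$ with $Y$ equal to each component of $\bm s^{(h)}$; the regressors may depend on $h$ and on the component. Second, for a fixed $c_0>0$, the Hessian of $R$ is at least $c_0\bm I$ on $\Theta$, and the minimizer $\bm\theta^*$ of $R$ is at distance at least $c_0$ from the boundary.

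\subsection{Standard tools}
\label{sec2_3}
We use three known facts. The first is the Mecke formula (Last and Penrose 2017, Chapter 4). For a Poisson process $\mathcal Z$ with intensity $\nu Q$, and $F$ nonnegative or integrable,
\begin{align*}
\E\sum F(\bm z_1,\ldots,\bm z_j;\mathcal Z\setminus\{\bm z_1,\ldots,\bm z_j\})=\nu^j\int\E\{F(\bm z_1,\ldots,\bm z_j;\mathcal Z)\}\,\d Q^j,
\end{align*}
where the sum is over ordered $j$-tuples of points with distinct indices.

The second is a concentration inequality. Let a class of functions be bounded by a constant, and let its $L^2$ covering number at every radius $\delta\in(0,1)$ be at most $(N/\delta)^v$ under every probability measure, where $v\ge1$. For an independent sample of size $n\le N$, with probability at least $1-N^{-20}$, every $F$ in the class satisfies
\begin{align}
\bigg|\frac1n\sum_{i}F_i-\E(F)\bigg|\le C\bigg\{\sqrt{\E(F^2)\frac{v\log N}{n}}+\frac{v\log N}{n}\bigg\}.
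\label{vc}
\end{align}
This is Talagrand's inequality together with the expectation bound for such classes (Gin\'e and Guillou 2001, Section 2), applied to dyadic ranges of $\E(F^2)$. It also holds when the sample size is Poisson with mean $n\in[cN,N/2]$. To see this, condition on the size, which is $n+{\rm O}(\sqrt{n\log N})$ with the required probability.

Write $[u]_M$ for $u$ truncated to $[-M,M]$, and put $[u]=[u]_1$. Truncations of a linear space of dimension $v$ have covering numbers at most $(C/\delta)^{Cv}$ (van der Vaart and Wellner 1996, Section 2.6). The same is true of a fixed number of sums and products of these and of fixed bounded functions.

The third is Bernstein's bound on the growth of polynomials. If $q$ has degree at most $m$ and $|q|\le1$ on a real interval $[x_1,x_2]$, then for complex $x$,
\begin{align}
|q(x)|\le e^{my},\qquad\text{where}\quad y\ge0,\quad\cosh y=\frac{|x-x_1|+|x-x_2|}{x_2-x_1}.
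\label{bern}
\end{align}

\section{Extrapolation of leverage}
\label{sec3}
\subsection{Representation of the expected leverage}
\label{sec3_1}
In this section, $Q$ is any finite measure, $\bm\phi$ is any measurable map into $\mathbb R^k$, and all constants are absolute. Let $\bm z_1,\bm z_2,\ldots$ be the points of a Poisson process with intensity $\nu Q$, and let $\bm z$ be one further point. Put $\bm\phi_i=\bm\phi(\bm z_i)$, $\bm\phi_0=\bm\phi(\bm z)$ and $\bm S=\sum_{i\ge1}\bm\phi_i\bm\phi_i'$. The leverage of the added point and its expectation are
\begin{align*}
\ell(\bm z)=\bm\phi_0'(\bm S+\bm\phi_0\bm\phi_0')^+\bm\phi_0,\qquad L_\nu(\bm z)=\E\{\ell(\bm z)\},
\end{align*}
where $+$ denotes the Moore-Penrose inverse. Leverages sum to the rank, so the Mecke formula gives
\begin{align}
Q(L_\nu)=\E\{{\rm rank}(\bm S)\}/\nu\le k/\nu\qquad(\nu>0).
\label{trace}
\end{align}
We shall see that $L_\nu$ determines the bias of a doubly robust estimator based on about $\nu$ observations. Bound \eqref{trace} also holds for $\nu$ far beyond the available sample size. To exploit this, we need to know how $L_\nu$ depends on $\nu$.

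Let $\mathcal E$ be the span of $\bm\phi_0,\bm\phi_1,\ldots$, and let $\det_{\mathcal E}$ be the determinant of an operator restricted to $\mathcal E$. The matrix determinant lemma and the Cauchy-Binet formula give the volume sampling identity (see Derezi\'nski and Warmuth 2018),
\begin{align*}
\ell(\bm z)=1-\frac{\det_{\mathcal E}\bm S}{\det_{\mathcal E}(\bm S+\bm\phi_0\bm\phi_0')}
=\sum_{I\ni0}\frac{\det_{\mathcal E}(\sum_{i\in I}\bm\phi_i\bm\phi_i')}{\det_{\mathcal E}(\sum_{i\ge0}\bm\phi_i\bm\phi_i')},
\end{align*}
where $I$ runs over the index sets of bases of $\mathcal E$ containing $\bm\phi_0$.

For any linearly independent family indexed by $I$, with span $\mathcal E_I$, let $\bm X_I$ be the complex Gaussian vector on the complexification of $\mathcal E_I$ with density proportional to $\exp(-\sum_{i\in I}|\bm\phi_i'\bm x|^2)$. A complex Gaussian integral is inversely proportional to the determinant of its quadratic form. Hence
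\begin{align*}
\ell(\bm z)=\sum_{I\ni0}\E_{\bm X_I}\prod_{i\notin I}1\{\bm\phi_i\in\mathcal E_I\}\exp(-|\bm\phi_i'\bm X_I|^2).
\end{align*}
Here $I$ may run over all linearly independent families containing $\bm\phi_0$, because the product vanishes unless $\mathcal E_I=\mathcal E$.

Apply the Mecke formula to the terms with $|I|=j+1$. It produces the factor $\nu^j/j!$ and an integral over $j$ points with respect to $Q^j$. Given these points and $\bm X_I$, the product over the Poisson process has expectation $e^{-\nu\lambda}$, where
\begin{align*}
\lambda=Q\big(1-1\{\bm\phi\in\mathcal E_I\}\exp(-|\bm\phi'\bm X_I|^2)\big)\ge0.
\end{align*}
Neither $\lambda$ nor the law of $\bm X_I$ involves $\nu$. This proves the following.

\begin{lemma}
\label{lem1}
For every $\bm z$, there are finite nonnegative measures $\mu_{j,\bm z}$ on $[0,\infty)$ such that
\begin{align*}
L_\nu(\bm z)=\sum_{j=0}^{k-1}\int\nu^je^{-\nu\lambda}\mu_{j,\bm z}(\d\lambda)\qquad\text{for all }\nu>0.
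\end{align*}
\end{lemma}

\subsection{Extrapolation weights}
\label{sec3_2}
Let $k\ge2$. We look for a sum $G(u)=\sum_{l=m}^{2m}c_le^{-lu}$ with $G(0)=1$, and a nonnegative measure $\mu$ on $(0,\infty)$, such that
\begin{align}
|G^{(j)}(u)|\le\int\nu^je^{-\nu u}\mu(\d\nu)\qquad(u\ge0,\ 0\le j<k).
\label{dom}
\end{align}
The measures in Lemma \ref{lem1} are nonnegative, so \eqref{dom} implies $|\sum_lc_lL_l(\bm z)|\le\int L_\nu(\bm z)\mu(\d\nu)$. Then \eqref{trace} gives
\begin{align}
Q\bigg(\bigg|\sum_lc_lL_l\bigg|\bigg)\le k\int\nu^{-1}\mu(\d\nu).
\label{dom2}
\end{align}
The aim is to place $\mu$ far to the right of $2m$.

Fix $\alpha\ge1$ so large that $\eta\equiv16\alpha/\sinh\alpha\le1/1536$. For an integer $r\ge\alpha$, put $K=k+4$, $m=(2k+4)r$ and $x_0=\cosh(\alpha/r)$. Note that $\alpha^2/(2r^2)\le x_0-1\le\alpha^2/r^2$. With the Chebyshev polynomial $U_{r-1}(\cos\vartheta)=\sin(r\vartheta)/\sin\vartheta$, define
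\begin{gather*}
q_0(x)=\frac{U_{r-1}(x)}{U_{r-1}(x_0)},\qquad
\chi(x)=q_0(x)^K\sum_{i=0}^{k-1}\binom{K+i-1}{i}\{1-q_0(x)\}^i,\\
q(x)=\Big(\frac{x_0-1}{x_0-x}\Big)^k\{1-\chi(x)\}.
\end{gather*}
The sum in $\chi$ is the Taylor polynomial of $q_0^{-K}$ at $q_0=1$. Thus $1-\chi$ has a zero of order at least $k$ at $x_0$, and $q$ is a polynomial of degree at most $m$. Write
\begin{align*}
e^{-mu}q(e^{-u})=F(u)-F_1(u),\quad F(u)=e^{-mu}\Big(\frac{x_0-1}{x_0-e^{-u}}\Big)^k,\quad F_1(u)=F(u)\chi(e^{-u}).
\end{align*}
The function $F$ is the Laplace transform of a negative binomial law shifted by $m$. Calling this law $\mu_1$, we have
\begin{align}
\int\nu^{-1}\mu_1(\d\nu)=\int_0^1x^{m-1}\Big(\frac{x_0-1}{x_0-x}\Big)^k\d x\le\frac{x_0-1}{k-1}\le\frac{2\alpha^2}{kr^2}.
\label{mu1}
\end{align}

We bound the derivatives of $F_1$ by Cauchy's estimate. Fix $u\ge0$, put $s=(1-e^{-2u})^{1/2}$ and $\omega=1+rs$, and let $v$ be complex with $|v-u|\le\omega/(24r^2)$. Then $|e^{-v}-e^{-u}|\le\delta\equiv\omega/(12r^2)$. Write $e^{-v}=\cos\vartheta$. The triangle inequality, and the inequality $|x+y|\le x+{\rm Re}\,y+|y|^2/(2x)$ for $x>0$, give
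\begin{align*}
2\cosh({\rm Im}\,\vartheta)=|1-e^{-v}|+|1+e^{-v}|\le2+\min(2\delta,\delta^2/s^2)\le2+r^{-2}.
\end{align*}
Therefore $|{\rm Im}\,\vartheta|\le1/r$. Since $U_{r-1}(\cos\vartheta)$ is a sum of $r$ exponentials with frequencies below $r$, it follows that $|U_{r-1}(e^{-v})|\le er$. If $rs\ge1$, we also have $|\sin\vartheta|^2\ge s^2-3\delta\ge s^2/2$, so that $|U_{r-1}(e^{-v})|\le\sqrt2\cosh(1)/s$. In either case $|U_{r-1}(e^{-v})|\le8r/\omega$. Because $U_{r-1}(x_0)=\sinh\alpha/\sinh(\alpha/r)\ge r\sinh\alpha/(2\alpha)$, we obtain
\begin{align*}
|q_0(e^{-v})|\le\eta/\omega,\qquad|\chi(e^{-v})|\le(\eta/\omega)^K\sum_{i<k}2^{K+i-1}2^i\le(8\eta/\omega)^K.
\end{align*}

Next, $s^2\le2u$ implies ${\rm Re}\,v\ge u/2-1/(12r^2)$. Hence $|(x_0-1)/(x_0-e^{-v})|\le2$ and $|F(v)|\le4^Ke^{-mu/2}$. For $j<k$, Cauchy's estimate now yields
\begin{align*}
|F_1^{(j)}(u)|\le j!\Big(\frac{24r^2}{\omega}\Big)^j\Big(\frac{32\eta}{\omega}\Big)^Ke^{-mu/2}
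\le2^{-K}j!\,r^{2j}\omega^{-2j-4}e^{-mu/2}
\le\frac{2^{-K}j!\,r^{2j}}{(1+r^2u)^{j+2}}.
\end{align*}
The last step uses $m/2\ge j+2$ and $1+r^2u\le e^u\omega^2$, which follows from $s^2\ge ue^{-u}$.

Let $\mu_2$ be the gamma law with Laplace transform $(1+r^2u)^{-2}$. The last bound is at most $2^{-K}\int\nu^je^{-\nu u}\mu_2(\d\nu)$, and $\int\nu^{-1}\mu_2(\d\nu)=r^{-2}$. Also, $q(1)=1-F_1(0)\ge1/2$. Thus \eqref{dom} holds with
\begin{align*}
G(u)=e^{-mu}q(e^{-u})/q(1),\qquad\mu=2\mu_1+2^{1-K}\mu_2.
\end{align*}
By \eqref{mu1}, the right-hand side of \eqref{dom2} is at most $C/r^2$.

Since $|q|\le2$ on $[0,1]$, \eqref{bern} gives $|q|\le2\cdot6^m$ on the unit circle, and so $\sum_l|c_l|\le4(m+1)6^m$. Finally, given $\bar\nu>0$, apply \eqref{dom2} to the measure $\{\bar\nu/(2m)\}Q$. The nodes become $\nu_l=\bar\nu l/(2m)$, and the bound for $Q$ becomes $2Cm/(\bar\nu r^2)$. For $r<\alpha$, the single node $\bar\nu$ suffices by \eqref{trace}. We have proved the main lemma.

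\begin{lemma}
\label{lem2}
For integers $k\ge2$ and $r\ge1$, and for $\bar\nu>0$, there are at most $Ckr$ nodes $\nu_l\in[\bar\nu/2,\bar\nu]$ and real weights $c_l$, not depending on $Q$ or $\bm\phi$, such that
\begin{align*}
\sum_lc_l=1,\qquad\sum_l|c_l|\le e^{Ckr},\qquad Q\bigg(\bigg|\sum_lc_lL_{\nu_l}\bigg|\bigg)\le\frac{Ck}{r\bar\nu}.
\end{align*}
For $r=1$, there is a single node with weight one.
\end{lemma}

\section{Doubly robust estimation}
\label{sec4}
If $b_N=N$, we take $\hat\psi=0$. We may therefore assume $Jk\le N\log N$. Until the last step, we also assume $k\le N^\gamma$. The weights in Lemma \ref{lem2} can inflate the variance by a power of $N$. We shall apply them only to a remainder that has first been made small.

\subsection{Preliminary estimators}
\label{sec4_1}
Set aside two preliminary samples of size $N_0=\lceil N^{0.99}\rceil$. The remaining $n=N-2N_0$ observations form the main sample. Put
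\begin{align*}
\epsilon=k\log N/N_0,\qquad\tau=(J\epsilon)^{1/4}.
\end{align*}
To treat both nuisance functions together, let $(\rho,X)$ be either $(g,tY)$ or $(w,D)$. In both cases $|\rho|\le W$ and $\E\{Xu(\bm z)\}=Q(\rho u)$.

On the first preliminary sample, let $\hat\rho_0$ minimize the average of $tu^2-2Xu$ over $u\in\{[v]_W:v\in V\}$, to within $1/N$ in each stratum. Suppose that $\rho\in V$. The excess loss of $u$ over $\rho$, restricted to stratum $j$, has mean $Q_j\{(u-\rho)^2\}$ and second moment at most $C$ times this mean. By \eqref{vc}, except with probability $JN^{-20}$,
\begin{align}
Q_j\{(\hat\rho_0-\rho)^2\}\le C\epsilon\qquad\text{for all }j.
\label{erm}
\end{align}

Now append $\hat g_0$ and $\hat w_0$ to the regressors. Let $\bar V$ be the resulting space, which has $k+2$ regressors per stratum, and put $\mathcal C=\{[u]:u\in\bar V\}$. Define the imbalance of a function $\tilde\rho$ by
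\begin{align*}
\iota(\tilde\rho)=\sup_{u\in\mathcal C}Q\{(\rho-\tilde\rho)u\}=\sup_{u\in\mathcal C}\E\{(X-t\tilde\rho)u\}.
\end{align*}
We want it to be small even when the working model is wrong. This is a form of adversarial balancing (Hirshberg and Wager 2021; Gu 2026), and the existence argument below is the boosting argument of Trevisan, Tulsiani and Vadhan (2009).

If $\tau>1$, put $\hat\rho=\hat\rho_0$, for which $\iota(\hat\rho)\le2W\tau$. Otherwise, let $\mathcal G$ consist of the functions $[\tau(u_1+\cdots+u_m)]_W$ with $u_i\in\mathcal C$ and $m\le W^2/\tau^2$. This class has a member with imbalance at most $\tau$. Indeed, put $\Phi(x)=\int_0^x[y]_W\d y$ and start from $v=0$. Whenever some $u\in\mathcal C$ has $Q\{(\rho-[v]_W)u\}>\tau$, replace $v$ by $v+\tau u$. Each step lowers $Q\{\Phi(v)-\rho v\}$ by at least $\tau^2/2$. This quantity starts at zero and is at least $-W^2/2$, so the procedure stops within $W^2/\tau^2$ steps.

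Let $\hat\iota$ be the empirical imbalance on the second preliminary sample. Inequality \eqref{vc}, with covering exponent $CJk/\tau^2$, gives $|\hat\iota-\iota|\le C\tau$ on $\mathcal G\cup\{\hat\rho_0\}$. If $\rho\in V$, then \eqref{erm} gives $\iota(\hat\rho_0)\le C(J\epsilon)^{1/2}\le C\tau$, and hence $\hat\iota(\hat\rho_0)\le C_1\tau$ for a constant $C_1$ depending only on $W$. We put $\hat\rho=\hat\rho_0$ when $\hat\iota(\hat\rho_0)\le C_1\tau$. Otherwise, we let $\hat\rho$ minimize $\hat\iota$ over $\mathcal G$ to within $\tau$. Writing $\delta_g=g-\hat g$ and $\delta_w=w-\hat w$, we have the following.

\begin{lemma}
\label{lem3}
The functions $\hat g$ and $\hat w$ are bounded by $W$. With probability at least $1-N^{-10}$, both $\rho=g$ and $\rho=w$ satisfy:
\begin{itemize}
\item[(i)] $\sup_{u\in\mathcal C}Q(\delta_\rho u)\le C\tau$;
\item[(ii)] if $\rho\in V$, then $\delta_\rho\in\bar V$ and $Q_j(\delta_\rho^2)\le C\epsilon$ for all $j$.
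\end{itemize}
\end{lemma}

\subsection{Evaluation of bias}
\label{sec4_2}
We condition on preliminary samples for which (i) and (ii) hold. The augmented inverse-probability-weighted term
\begin{align}
M_i=D_i\hat g(\bm z_i)+t_i\hat w(\bm z_i)\{Y_i-\hat g(\bm z_i)\}
\label{aipw}
\end{align}
has expectation $\psi-\Delta$, where $\Delta=Q(\delta_w\delta_g)$. It remains to estimate $\Delta$.

For $\nu\in[n/8,n/4]$, draw independent Poisson numbers $n_1$ and $n_2$ with mean $\nu$. Use the first $n_1$ observations of the main sample for training and the next $n_2$ for evaluation. Let $\bm\phi$ now include the two appended regressors. The Forster-Warmuth predictor of $\delta_g$ is
\begin{align*}
\hat\delta(\bm z)=\bm\phi(\bm z)'\{\bm S+\bm\phi(\bm z)\bm\phi(\bm z)'\}^+\sum_i\bm\phi_i\{Y_i-\hat g(\bm z_i)\},\qquad\bm S=\sum_i\bm\phi_i\bm\phi_i',
\end{align*}
where the sums run over training observations with $t_i=1$ in the stratum of $\bm z$. Define
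\begin{align*}
T_\nu=\frac1\nu\sum_{i:\,\text{evaluation}}\{D_i-t_i\hat w(\bm z_i)\}\hat\delta(\bm z_i),
\end{align*}
with $T_\nu=0$ if $n_1+n_2>n$. A row of a projection matrix has norm at most one, so $|T_\nu|\le Cn_2\sqrt{n_1}/\nu$. The event $n_1+n_2>n$ has probability at most $e^{-cN}$. We may thus compute first and second moments as if the supply of observations were unlimited, with exponentially small errors that we omit. The training and evaluation samples are then independent Poisson processes.

Let $\bm\Pi$ be the hat matrix of $\bar V$ at the training points with $t_i=1$. These points have intensity $\nu Q$. By \eqref{ign} and the Mecke formula,
\begin{align*}
\E(T_\nu)=\E\{Q(\delta_w\hat\delta)\}=\frac1\nu\E\sum_{i\ne i'}\delta_w(\bm z_i)\Pi_{ii'}\delta_g(\bm z_{i'}).
\end{align*}
By \eqref{union} and (ii), one of $\delta_w$ and $\delta_g$ belongs to $\bar V$. Since $\bm\Pi$ is a symmetric projection, the sum over all pairs $(i,i')$ equals $\sum_i\delta_w(\bm z_i)\delta_g(\bm z_i)$ in either case. Subtracting the diagonal and applying the Mecke formula again gives
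\begin{align}
\E(T_\nu)=\Delta-Q(\delta_w\delta_gL_\nu),
\label{exact}
\end{align}
where $L_\nu$ is the expected leverage within each stratum.

Take the nodes and weights of Lemma \ref{lem2} with dimension $k+2$, $\bar\nu=n/4$ and $r=\max\{1,\lfloor c\log N/k\rfloor\}$. Choose $c$ so small that $\sum_l|c_l|\le N^\gamma$. Our estimator is
\begin{align}
\hat\psi=\frac1n\sum_{i=1}^nM_i+\hat\Delta,\qquad\hat\Delta=\sum_lc_lT_{\nu_l}.
\label{psihat}
\end{align}
Combining \eqref{exact} with Lemma \ref{lem2} for each $Q_j$, we obtain
\begin{align}
|\E(\hat\psi)-\psi|=|\E(\hat\Delta)-\Delta|\le\frac{CJk}{rN}\le\frac{Cb_N}{N}.
\label{bias}
\end{align}

\subsection{Evaluation of variance}
\label{sec4_3}
Write $T_\nu=\sum_jT_{\nu,j}$ according to the strata. The summands are independent. For $\rho\in\{g,w\}$, put
\begin{align*}
\kappa_j(\rho)=\epsilon+\sup_{u\in\mathcal C}Q_j(\delta_\rho u-u^2/2)\ \ge\epsilon.
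\end{align*}
Members of $\mathcal C$ can be chosen separately in each stratum, so (i) gives $\sum_j\kappa_j(\rho)\le C(\tau+\tau^4)$. For the correctly modeled function, (ii) gives $\kappa_j(\rho)\le C\epsilon$ for every $j$. Consequently,
\begin{align}
\sum_j\kappa_j(g)\kappa_j(w)\le C\epsilon(\tau+\tau^4).
\label{kappa}
\end{align}

Let $\mathbb T_j$ and $\mathbb E_j$ denote $\nu^{-1}$ times the sum over the training and the evaluation observations in stratum $j$. Apply \eqref{vc}, the inequality $2xy\le x^2+y^2$ with suitable scaling, and overlap. Except with probability $N^{-18}$, for all $j$ and all $u\in\mathcal C$,
\begin{align}
\mathbb T_j[t\{(Y-\hat g)u-u^2\}]&\le C\kappa_j(g),
\label{e1}\\
|\mathbb E_j\{(D-t\hat w)u\}|&\le C\kappa_j(w)+Q_j(u^2),
\label{e2}\\
Q_j(u^2)+\mathbb E_j(u^2)&\le C\{\mathbb T_j(tu^2)+\epsilon\}.
\label{e3}
\end{align}
We work on this event, in one stratum, and write $\|u\|^2=\nu\mathbb T_j(tu^2)$.

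First we bound the leverage. The $k+2$ coordinates $u_i$ of $(\bm S+\eta\bm I)^{-1/2}\bm\phi$ satisfy $\|u_i\|\le1$, and $\ell\le\liminf_{\eta\downarrow0}\sum_i[u_i]^2$ pointwise. By \eqref{e3} and Fatou's lemma,
\begin{align}
Q_j(\ell)+\mathbb E_j(\ell)\le Ck\epsilon.
\label{lev}
\end{align}

Next, let $\hat u\in\bar V$ be a least squares fit to the training residuals $Y-\hat g$ with $t=1$. Then $\|\hat u\|^2=\nu\mathbb T_j[t\{2(Y-\hat g)\hat u-\hat u^2\}]$. As $|Y-\hat g|\le2W$, replacing $\hat u$ by $[\hat u]_{2W}$ cannot decrease the right-hand side. Applying \eqref{e1} to $u=[\hat u/(2W)]$ gives
\begin{align}
\|\hat u\|^2\le C\nu\kappa_j(g).
\label{fit}
\end{align}
The Sherman-Morrison formula gives $\hat\delta=(1-\ell)\hat u$. This remains true where $\bm\phi$ is outside the range of $\bm S$, since there $\ell=1$ and $\hat\delta=0$.

If $\|\hat u\|=0$, then $T_{\nu,j}=0$. Otherwise, put $u_0=\hat u/\|\hat u\|$, for which the Cauchy-Schwarz inequality gives $(1-\ell)u_0^2\le\ell$. For every $x\ge1$,
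\begin{align*}
[xu_0]^2\le2x^2\ell,\qquad\big|(1-\ell)u_0-[xu_0]/x\big|\le4x\ell.
\end{align*}
Indeed, where $\ell\le1/(2x^2)$, we have $u_0^2\le2\ell\le x^{-2}$, so no truncation occurs and the difference is $\ell|u_0|$. Elsewhere, the first bound is immediate and the difference is at most $\sqrt\ell+1/x\le4x\ell$. Using \eqref{e2} and \eqref{lev}, we find
\begin{align*}
|T_{\nu,j}|=\|\hat u\|\,\big|\mathbb E_j\{(D-t\hat w)(1-\ell)u_0\}\big|\le C\|\hat u\|\{\kappa_j(w)/x+xk\epsilon\}.
\end{align*}
The choice $x=\{\kappa_j(w)/\epsilon\}^{1/2}$ and \eqref{fit} give $T_{\nu,j}^2\le Ck^2N\epsilon\,\kappa_j(g)\kappa_j(w)$.

On the exceptional event, we use $\sum_j|T_{\nu,j}|\le Cn_2\sqrt{n_1}/\nu$ and the Cauchy-Schwarz inequality, which show that its contribution is ${\rm O}(N^{-8})$. From \eqref{kappa} and $k\le N^\gamma$, it follows that
\begin{align*}
N^{2\gamma}\sum_j\E(T_{\nu,j}^2)\le CN^{2\gamma}k^2N\epsilon^2(\tau+\tau^4)\le CN^{-0.97}(\tau+\tau^4).
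\end{align*}
Minkowski's inequality over $l$ now gives
\begin{align}
{\rm Var}(\hat\Delta)\le CN^{-0.97}(\tau+\tau^4),\qquad\E(\hat\Delta^2)\le CJN^{-0.97}(\tau+\tau^4).
\label{var}
\end{align}
If $J\le N^{0.6}$, then $\tau\le CN^{-0.09}$ and this variance is ${\rm O}(1/N)$. If $J>N^{0.6}$, then $\tau^4\le N^{0.01}\log^2N$, so the variance is ${\rm O}(N^{-0.95})$, whereas $(b_N/N)^2\ge N^{-0.8}/\log^2N$. The average of the bounded terms $M_i$ has variance ${\rm O}(1/N)$. Since $|\hat\psi|\le CN$ always, the failure event in Lemma \ref{lem3} affects neither the bias nor the mean squared error at these orders.

Finally, if $k>N^\gamma$, take $\hat g=\hat w=0$ and $\hat\psi=T_{n/4}$ with the original regressors. Then \eqref{exact} and \eqref{trace} bound the bias by $CJk/N\le Cb_N/N$. This completes the proof of our first theorem.

\begin{theorem}
\label{th1}
For all $J$, $k$ and $\bm\phi$, there is an estimator with $|\hat\psi|\le CN$ and
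\begin{align*}
\sup_{\mathcal P}|\E(\hat\psi)-\psi|\le Cb_N/N.
\end{align*}
If $k\le N^\gamma$, it also satisfies $\sup_{\mathcal P}\E\{(\hat\psi-\psi)^2\}\le C(1/N+b_N^2/N^2)$. The constant depends only on $W$.
\end{theorem}

\section{Doubly robust criterion}
\label{sec5}
We return to the model of Section \ref{sec2_2} and assume $Jk\le N^\gamma$. Constants may now depend also on $H$, $\Theta$, $c_0$ and $C_0$. Apply Section \ref{sec4} to each component of each $\bm s^{(h)}$, using the same division of the sample. Summing \eqref{aipw}, $\Delta$ and $\hat\Delta$ over $h$ gives vectors $\bm M_i$, $\bm\Delta$ and $\hat{\bm\Delta}$ in $\mathbb R^p$. Define
\begin{align*}
R_i(\bm\theta)=D_i\sum_{h=1}^Ha^{(h)}(\bm x_i^{(h)};\bm\theta)-\bm\theta'\bm M_i,\qquad\hat R(\bm\theta)=\frac1n\sum_{i=1}^nR_i(\bm\theta),
\end{align*}
and let the doubly robust estimator $\hat{\bm\theta}$ minimize $\hat R$ on $\Theta$. Let $\hat{\bm A}$ be $\nabla^2\hat R(\hat{\bm\theta})$ with eigenvalues below $c_0/2$ raised to $c_0/2$, and let $\hat{\bm B}=n^{-1}\sum_i\nabla R_i(\hat{\bm\theta})\nabla R_i(\hat{\bm\theta})'$. We propose the uniform doubly robust information criterion
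\begin{align}
{\rm UDRIC}=2N\hat R(\hat{\bm\theta})+2\tr(\hat{\bm A}^{-1}\hat{\bm B})-2N\hat{\bm\theta}'\hat{\bm\Delta}.
\label{udric}
\end{align}
The second term is a penalty of the type of Takeuchi (1976) and accounts for fitting $\bm\theta$. The third accounts for fitting the working models.

To evaluate the bias, condition on preliminary samples for which Lemma \ref{lem3} holds for every component. The complement is negligible, since $|{\rm UDRIC}|\le CN^2$. Now $\tau\le CN^{-0.24}$, so \eqref{bias} and \eqref{var} give
\begin{align}
|\E(\hat{\bm\Delta})-\bm\Delta|\le Cb_N/N,\qquad\E(|\hat{\bm\Delta}|^2)+|\bm\Delta|^2\le CN^{-1.2}.
\label{small}
\end{align}
Since $\E\{R_i(\bm\theta)\}=R(\bm\theta)+\bm\theta'\bm\Delta$, we can write $\hat R(\bm\theta)=R(\bm\theta)+\bm\theta'\bm\Delta+Z(\bm\theta)$, where $Z$ is an average of independent centered functions. Put
\begin{align*}
\bm A=\nabla^2R(\bm\theta^*),\qquad\bm B={\rm Cov}\{\nabla R_i(\bm\theta^*)\},\qquad\eta=|\bm\Delta|+\sup_\Theta(|\nabla Z|+|\nabla^2Z|).
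\end{align*}
The first two derivatives of $R_i$ are bounded and Lipschitz in $\bm\theta$. Thus $\eta$ is bounded, and by \eqref{vc} it is at most $C(\log N/N)^{1/2}$ except with probability $CN^{-20}$.

From $\hat R(\hat{\bm\theta})\le\hat R(\bm\theta^*)$ we have
\begin{align*}
c_0|\hat{\bm\theta}-\bm\theta^*|^2/2\le R(\hat{\bm\theta})-R(\bm\theta^*)\le\eta|\hat{\bm\theta}-\bm\theta^*|,
\end{align*}
so $|\hat{\bm\theta}-\bm\theta^*|\le C\eta$. If $\hat{\bm\theta}$ is interior, expanding $\nabla\hat R(\hat{\bm\theta})=\bm0$ gives
\begin{align}
\hat{\bm\theta}-\bm\theta^*=-\bm A^{-1}\{\nabla Z(\bm\theta^*)+\bm\Delta\}+{\rm O}(\eta^2).
\label{exp}
\end{align}
If it is on the boundary, then $\eta\ge c$ and \eqref{exp} holds trivially. In particular, $\E(|\hat{\bm\theta}-\bm\theta^*|^2)\le C/N$.

Substituting \eqref{exp} into $Z(\hat{\bm\theta})=Z(\bm\theta^*)+\nabla Z(\bm\theta^*)'(\hat{\bm\theta}-\bm\theta^*)+{\rm O}(\eta^3)$, we obtain
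\begin{align*}
\E\{Z(\hat{\bm\theta})\}=-\tr(\bm A^{-1}\bm B)/n+{\rm O}(N^{-1.4}).
\end{align*}
Writing $\hat{\bm\theta}=\bm\theta^*+(\hat{\bm\theta}-\bm\theta^*)$ and using \eqref{small} with the Cauchy-Schwarz inequality,
\begin{align*}
|\E\{\hat{\bm\theta}'(\bm\Delta-\hat{\bm\Delta})\}|\le Cb_N/N+CN^{-1.1}.
\end{align*}
By \eqref{vc}, the matrices $\hat{\bm A}$ and $\hat{\bm B}$ are within $C(\log N/N)^{1/2}$ of $\bm A$ and $\bm B$ except with probability $CN^{-20}$. As the trace is bounded, $\E\{\tr(\hat{\bm A}^{-1}\hat{\bm B})\}=\tr(\bm A^{-1}\bm B)+{\rm O}(N^{-0.4})$. We insert these three evaluations into the identity
\begin{align*}
{\rm UDRIC}-2NR(\hat{\bm\theta})=2NZ(\hat{\bm\theta})+2N\hat{\bm\theta}'(\bm\Delta-\hat{\bm\Delta})+2\tr(\hat{\bm A}^{-1}\hat{\bm B}).
\end{align*}
Because $N/n=1+{\rm O}(N^{-0.01})$ and $b_N\ge1/\log N$, its expectation is ${\rm O}(b_N)$. The same identity, with \eqref{small} and the Lipschitz continuity of $R$ and $Z$, shows that ${\rm UDRIC}-2NR(\bm\theta^*)$ has second moment ${\rm O}(N)$. We have thus established the following.

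\begin{theorem}
\label{th2}
Consider a model as in Section \ref{sec2_2}, and let $Jk\le N^\gamma$. Uniformly over $\mathcal P_f$,
\begin{align*}
\big|\E({\rm UDRIC})-2N\E\{R(\hat{\bm\theta})\}\big|\le Cb_N,\quad{\rm Var}({\rm UDRIC})\le CN,\quad\E(|\hat{\bm\theta}-\bm\theta^*|^2)\le C/N.
\end{align*}
In particular, UDRIC is uniformly asymptotically unbiased for the true causal risk if $Jk^2={\rm o}(\log N)$.
\end{theorem}

\section{Lower bound}
\label{sec6}
We call the following the \emph{standard setting}. There are two treatments and binary outcomes, with $D=1$, $W\ge3$ and $Y=y^{(1)}$. The confounder consists of the stratum and $k-1\ge2$ covariates in $[-1,1]$, and $\bm\phi$ consists of an intercept and these covariates. The candidate model is
\begin{align}
\log f(y^{(h)};\theta)=\theta y^{(h)}-\log(1+e^\theta),\qquad\theta\in[-2,2],
\label{bernoulli}
\end{align}
with $c_0\le1/5$. We fix $A>0$ and consider statistics with second moment at most $N^A$. Constants in this section may depend on $A$.

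Put $m=\min(k-2,N)$ and $J_0=\min(J,N^2)$. We give each of $J_0$ strata a random mass and a random sign, in such a way that the sign is invisible in $m$ or fewer observations. The use of an ill-conditioned design to hide information is in the spirit of Kong and Valiant (2018). The moment matching and change of measure follow Wu and Yang (2019) and Zeng et al.\ (2024). The difference is that moments of order up to $m$ need not be matched, and this produces the factor $k^2$.

\subsection{Construction of priors}
\label{sec6_1}
Put $L=\max\{2m,\lceil(A+10)\log N\rceil\}$, $\Lambda=L/(2e^2)$, $\varrho=m^2/L^2$ and $x_1=e^{-4}\varrho/4$. Then $\varrho\le1/4$ and $\Lambda\le N/2$.

We first show that every $q$ in the span of $x^m,\ldots,x^L$ satisfies $\sup_{[x_1,1]}|1-q|\ge1/2$. This is a version of the observation of Lorentz (1977) on incomplete polynomials. Suppose that it fails, so that $|q|\le2$ on $[x_1,1]$ and $q(x_1)>1/2$. For $|x|\le\varrho$, the quantity $\cosh y$ in \eqref{bern} is at most $1+6\varrho$. Hence $y\le4m/L$ and $|q(x)|\le2e^{4m}$. The maximum principle for $q(x)/x^m$ then gives $|q(x_1)|\le2e^{4m}(x_1/\varrho)^m\le1/2$, a contradiction.

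Put $\lambda_0=\Lambda x_1\ge c\min(m,m^2/\log N)$. After rescaling, the Hahn-Banach and Riesz theorems give a signed measure $\pi$ on $[\lambda_0,\Lambda]$ with
\begin{align*}
\int\d|\pi|=1,\qquad\int\d\pi\ge1/2,\qquad\int\lambda^i\pi(\d\lambda)=0\quad(m\le i\le L).
\end{align*}
Let $\lambda$ have the law $(\lambda_0/\lambda)|\pi|(\d\lambda)$, with the remaining probability at zero. Under the prior $+$, let $\sigma\in\{-1,1\}$ be the sign $\d\pi/\d|\pi|$ at $\lambda$, taken as $1$ at zero. Under the prior $-$, let it be the opposite sign. Then
\begin{align}
\E_\pm(\lambda)=\lambda_0,\qquad\E_+(\sigma\lambda)\ge\lambda_0/2,\qquad\E_\pm(\sigma\lambda^i)=0\quad(m<i\le L).
\label{mom}
\end{align}
Draw independent copies $(\lambda_j,\sigma_j)$ for $j\le J_0$. Independently, draw $\bm\beta_j$ uniformly from $[-M,M]^m$, where $M$ will be large.

Given these parameters, the population is a mixture of groups $0,1,\ldots,J_0$ with probabilities proportional to $2N,\lambda_1,\ldots,\lambda_{J_0}$. A subject in group $j\ge1$ belongs to stratum $j$. It has a label $\zeta\in\{-1,1\}$, taken with probability $1/2+\sigma_j\zeta/8$, and an independent vector $\bm\xi$ uniform on $[-1,1]^m$. Its covariates are $\bm\xi$ and
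\begin{align*}
v=\frac{\zeta+\bm\beta_j'\bm\xi}{1+mM}\in[-1,1],
\end{align*}
with any remaining covariates equal to zero. A subject in group $0$ belongs to stratum $1$, and has label $\zeta=0$ and all covariates zero. Given the covariates in stratum $j$, the assignment and the two potential outcomes are independent, with
\begin{align}
e^{(1)}(\bm z)=\frac1{2+\sigma_j\zeta/2},\quad\P(y^{(1)}=1\mid\bm z)=\frac12+\frac\zeta{100},\quad\P(y^{(2)}=1\mid\bm z)=2p_0-\frac12,
\label{law}
\end{align}
where $p_0=1/\{1+\exp(-1)\}$.

In each stratum, $\zeta=(1+mM)v-\bm\beta_j'\bm\xi$ is linear in the regressors. Therefore $w^{(1)}$ and both outcome regressions belong to $V$, and both propensity scores are at least $1/3$. Moreover,
\begin{align*}
\psi=\frac12+\frac X{400},\qquad X=\frac{\sum_j\sigma_j\lambda_j}{2N+\sum_j\lambda_j}.
\end{align*}
Put $N_j=2N+\sum_{i\ne j}\lambda_i$, which is independent of $(\lambda_j,\sigma_j)$, and $\Gamma=\lambda_0\sum_j\E(1/N_j)$. We have $\sigma_j\lambda_j/(N_j+\lambda_j)\ge\sigma_j\lambda_j/N_j-\lambda_j^2/N_j^2$ and $\lambda_j/N_j\le1/4$. Hence \eqref{mom} and Jensen's inequality give
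\begin{align}
\E_+(X)=-\E_-(X)\ge\frac\Gamma4,\qquad\E_\pm|X|\le\Gamma,\qquad\Gamma\ge\frac{J_0\lambda_0}{2N+J_0\lambda_0}\ge\frac{cb_N}N.
\label{gap}
\end{align}

\subsection{Comparison of the two mixtures}
\label{sec6_2}
First suppose that the numbers of subjects in the groups are independent Poisson variables with means $2N,\lambda_1,\ldots,\lambda_{J_0}$. Under each prior the groups are then independent, and group $0$ carries no information.

Consider a group $j\ge1$ with $i\le m$ subjects. Since $\P(\zeta,t^{(1)}=1)=1/4$ for both labels, the joint law of the vectors $\bm\xi$, the assignments and the observed outcomes does not depend on $\sigma_j$. The $i\times m$ matrix $\bm\Xi$ of the vectors $\bm\xi$ has full row rank almost surely. The vector of the remaining covariates $v$ is therefore $\bm\Xi(\bm\beta_j+\bm\Xi^+\bm\zeta)/(1+mM)$, where $\bm\zeta$ lists the labels. Deleting the shift $\bm\Xi^+\bm\zeta$ changes the joint law in total variation by at most
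\begin{align*}
\E\min\{1,\|\bm\Xi^+\bm\zeta\|_1/(2M)\},
\end{align*}
which tends to zero as $M\to\infty$. After the deletion, the law does not depend on $\sigma_j$.

Given a count $i>m$, the law of the data in the group depends on $(\lambda_j,\sigma_j)$ only through $\sigma_j$. So, up to a term that vanishes as $M\to\infty$, the total variation distance between the two mixtures for this group is at most
\begin{align*}
\sum_{i>m}\Big|\E_+\Big(\sigma e^{-\lambda}\frac{\lambda^i}{i!}\Big)\Big|\le\sum_{l>L}\frac{(2\Lambda)^l}{l!}\le e^{-L}.
\end{align*}
Here we expanded the exponential and used \eqref{mom}.

The total count is at least $N$ except with probability $e^{-cN}$. On that event, $N$ randomly chosen subjects form an independent sample from the population. For large $M$, the two mixtures for a sample of size $N$ are thus at total variation distance $\delta\le2N^2e^{-L}+2e^{-cN}\le3N^{-A-8}$. If a statistic $T$ has second moment at most $CN^A$ under all these distributions, the Cauchy-Schwarz inequality gives
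\begin{align}
|\E_+(T)-\E_-(T)|\le C(N^A\delta)^{1/2}\le N^{-2}.
\label{close}
\end{align}
Since $b_N\ge1/\log N$, \eqref{gap} and \eqref{close} force a worst-case bias of at least $cb_N/N$ for $\psi$.

An arbitrary estimator can be truncated to $[0,1]$ without increasing its error. Its worst-case root mean squared error is therefore at least $cb_N/N$. It is also at least $cN^{-1/2}$, because the model contains the estimation of a Bernoulli mean with $\bm z$ constant.

Finally, consider model \eqref{bernoulli}. Under the distributions above,
\begin{align*}
R(\theta)=2\log(1+e^\theta)-2p_0\theta-\theta X/400,
\end{align*}
and $|\theta^*-1|\le1/16$, so they belong to $\mathcal P_f$. Let $\hat\theta\in[-2,2]$ have mean absolute error at most $1/16$ under each of them. Then $\E|\hat\theta-1|\le1/8$ given the parameters, and \eqref{gap} yields $\E_+(X\hat\theta)\ge\Gamma/8$ and $\E_-(X\hat\theta)\le-\Gamma/8$. For any criterion IC, we have
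\begin{align*}
\frac{\rm IC}{2N}-R(\hat\theta)=T+\frac{X\hat\theta}{400},\qquad T=\frac{\rm IC}{2N}-2\log(1+e^{\hat\theta})+2p_0\hat\theta,
\end{align*}
where $T$ is a statistic. If $\E({\rm IC}^2)\le N^A$, then by \eqref{close} the means of the left-hand side under the two priors differ by at least $\Gamma/1600-N^{-2}$. This proves the following.

\begin{theorem}
\label{th3}
In the standard setting, for every $A>0$ there is $c>0$ such that the following hold for all large $N$, all $J\ge1$ and all $k\ge3$.
\begin{itemize}
\item[(a)] If $\sup_{\mathcal P}\E(\hat\psi^2)\le N^A$, then $\sup_{\mathcal P}|\E(\hat\psi)-\psi|\ge cb_N/N$.
\item[(b)] Every estimator satisfies $\sup_{\mathcal P}\E\{(\hat\psi-\psi)^2\}\ge c(1/N+b_N^2/N^2)$.
\item[(c)] In model \eqref{bernoulli}, if $\sup_{\mathcal P_f}\E|\hat\theta-\theta^*|\le1/16$ and $\sup_{\mathcal P_f}\E({\rm IC}^2)\le N^A$, then
\begin{align*}
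\sup_{\mathcal P_f}\big|\E({\rm IC})-2N\E\{R(\hat\theta)\}\big|\ge cb_N.
\end{align*}
\end{itemize}
Parts (a) and (b) remain true on the subclass where both $w\in V$ and $g\in V$.
\end{theorem}

The density with $\theta=0$ has the known risk $2\log2$. Part (c) is therefore also a statement about the difference between the risks of two candidates, and adding a common term to all criteria cannot remove the bias. Combining the three theorems gives the exact thresholds.

\begin{corollary}
Consider the standard setting.
\begin{itemize}
\item[(a)] In model \eqref{bernoulli}, a uniformly consistent estimator with a uniformly asymptotically unbiased criterion of polynomially bounded second moment exists over $\mathcal P_f$ if and only if $Jk^2={\rm o}(\log N)$.
\item[(b)] For $k\le N^\gamma$, the minimax root mean squared error for $\psi$ over $\mathcal P$ has order $N^{-1/2}+b_N/N$. In this range, uniform root-$N$ estimation is possible if and only if $b_N={\rm O}(\sqrt N)$, and uniformly consistent estimation if and only if $b_N={\rm o}(N)$, both in the mean squared sense.
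\end{itemize}
\end{corollary}

\section{Extension}
\label{sec7}
\subsection{Logistic working models}
\label{sec7_1}
The lower bound does not depend on the weight model being linear. In \eqref{law}, replace the propensity score by $e^{(1)}(\bm z)=1/\{1+\exp(\sigma_j\zeta/2)\}$. In group $j\ge1$, let the label have probability proportional to $1/e^{(1)}$. Both propensity scores still exceed $1/3$. The probability $\P(\zeta,t^{(1)}=1)$ again depends on neither $\zeta$ nor $\sigma_j$, and the mean label becomes $\sigma_j\tanh(1/4)$ in place of $\sigma_j/4$.

The log odds of the assignment is now linear in $\zeta$. So is the log odds of $y^{(1)}$, because $\zeta$ takes only the values $-1$, $0$ and $1$ and its success probability is symmetric about $1/2$. The proof in Section \ref{sec6} changes only in the coefficient $1/400$. Hence all three parts of Theorem \ref{th3} hold when \eqref{union} is replaced by the requirement that the logistic regressions of the assignment and of the outcomes on $\bm\phi$ are all correct in each stratum.

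\subsection{General losses and learners}
\label{sec7_2}
The exponential form of the candidate model was used only to fit and assess it on the same observations. Suppose instead that a predictor is produced by an arbitrary algorithm from an independent training sample, and that it is assessed by a bounded loss. Given the training sample, its causal risk is a sum of $H$ counterfactual means. If \eqref{union} holds for each treatment with $Y$ equal to the rescaled loss, Theorem \ref{th1} estimates this risk from $N$ further observations with bias ${\rm O}(b_N/N)$.

\section{Conclusion}
\label{sec8}
With linear working models, bounded outcomes and overlap, a doubly robust criterion can be asymptotically unbiased for the true causal risk of a regular exponential-family model, in mean and uniformly over all confounder distributions. In the standard setting, the exact condition is $Jk^2={\rm o}(\log N)$. The same quantity $b_N$ gives the smallest bias for a counterfactual mean and, when $k\le N^\gamma$, its minimax error.

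The results concern orders of magnitude. We have not optimized the constants or the exponent $\gamma$, and we make no claim about the performance of \eqref{udric} at moderate sample sizes. The least favorable designs are severely ill-conditioned, so an analyst who can justify a leverage condition is not bound by Theorem \ref{th3}. Two problems remain open here: a matching upper bound for logistic working models, and the mean squared error bound of Theorem \ref{th1} for $k>N^\gamma$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
\item Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. \emph{Biometrika}, 104, 845--861.
\item Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv preprint.
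\item Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19(23), 1--39.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 76--102.
\item Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 503--522.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 45--63.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
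\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.}, 49, 3206--3227.
\item Kline, P. (2011). Oaxaca-Blinder as a reweighting estimator. \emph{Amer. Econ. Rev.}, 101(3), 532--537.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}, 31.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}, 108, 815--828.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, 289--302. Academic Press.
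\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA}, 113, 13283--13288.
\item Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. \emph{Stat. Med.}, 32, 1383--1393.
\item Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statist. Sci.}, 22, 544--559.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.}, 66, 524--533.
\item Takeuchi, K. (1976). Distribution of information statistics and criteria for adequacy of models (in Japanese). \emph{Mathematical Sciences}, 153, 12--18.
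\item Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{24th IEEE Conference on Computational Complexity}, 126--136.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 857--883.
\item Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2023). Forster-Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
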